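# Quantum Bayes' classifiers from two alternating measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a quadratic Bayes' classifier requires the inverse and the determinant of a sample covariance matrix. Shao (2020) gave a quantum algorithm for this task whose running time is logarithmic in the number of samples. We give a short proof of that theorem. Two projective tests are alternated until one fails, and both the Mahalanobis distance and the log-determinant are read from the waiting time. The analysis uses two elementary series and amplitude estimation. The assumptions are those of the original proof: the data are unit vectors available through qRAM, and the nonzero eigenvalues of the covariance matrix lie in $[1/\kappa,1]$. For $N$ samples in dimension $d$ and additive error $\epsilon$, the running time is $O(\kappa(\kappa+d)\epsilon^{-1}\log^2(\kappa/\epsilon)(\log^2d+\log N))$, which implies the original bound. Singular covariance matrices need no separate treatment.

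**Keywords:** quantum algorithms, Bayes' classifiers, alternating measurements, log-determinant

## 1. Introduction

A Gaussian Bayes' classifier fits a normal distribution to each class of training samples and assigns a new point to the most probable class. The expensive part is linear algebra: one must form a covariance matrix, evaluate a quadratic form in its inverse, and compute its determinant.

Several quantum algorithms address such problems. In [2], Lloyd et al treated classification by distance to the class means. In [3], Cong and Duan studied discriminant analysis, and in [4], Liang et al considered Gaussian models for anomaly detection. The main result of Shao [1, theorem 1] is that the quadratic discriminant of a class with $N_i$ samples can be estimated to precision $\epsilon$ in time

$$
O\!\left(\frac{\kappa^2\sqrt d\,(\log^2d+\log N_i)}{\epsilon^2}\left(\frac{d^2\log\kappa}{\epsilon}+\log^2\frac{\kappa^2}{\epsilon}\right)\right).\tag{1}
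$$

Here the data are unit vectors given by qRAM, and the proof takes $1/\kappa$ as a lower bound on the nonzero covariance eigenvalues. That proof builds a block-encoding row by row from coherent swap tests. It then uses the inversion algorithm of [5] for the quadratic form and eigenvalue estimation for the determinant. Sampling eigenvalues is also the basis of the later determinant algorithm in [6].

The shortest alternative we know can be assembled from the literature. One block-encodes the covariance matrix directly [7–9] and constructs bounded polynomial approximations of the inverse and the logarithm. These are implemented by quantum singular value transformation [7], and the results are extracted by amplitude estimation. Luongo and Shao [10] give the log-determinant algorithm needed for this route. Its main work lies in the polynomial approximation theorems and in the theorem that turns a polynomial into a circuit.

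We show that both steps can be dropped. The covariance matrix is the compression of one easily tested projector to the range of another. If the two tests are alternated on an eigenvector with eigenvalue $\lambda>0$, the number $T$ of passes before the first failure is geometric. Hence

$$
\mathbb E[T+1]=\frac1\lambda,\qquad \mathbb E\Big[1+\frac12+\dots+\frac1T\Big]=-\log\lambda .\tag{2}
$$

These are the two functions in the discriminant. A vector in the kernel never fails a test, so giving unfinished runs the score zero produces the pseudo-inverse and the pseudo-determinant. The tests are exact, and the only errors come from cutting off the wait and from estimating two means.

The ingredients have earlier sources. Alternating measurements were used by Marriott and Watrous [11] for error reduction. The second identity in (2) is the inverse binomial sampling estimator of the logarithm [12, 13], and the underlying Taylor series is used for classical log-determinant estimation in [14]. The closest quantum work we know is that of Benedetti et al [15]. They repeat a measurement with Kraus operator $\sqrt{I-A/\|A\|}$ to prepare a mixed state approximately proportional to $A^{-1}$. Our contribution is to combine these ideas into a short proof of (1). We make no claim that the resulting running time improves on what singular value transformation can achieve.

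Section 2 analyses the waiting time, and section 3 explains how its means are extracted. Section 4 recalls the classifiers and the input model. Section 5 proves the main theorem and then adapts it to the linear and naïve Bayes' classifiers.

## 2. Alternating measurements

To *test* an orthogonal projector $\Pi$ means to perform the measurement $\{\Pi,I-\Pi\}$. The test *passes* on the first outcome. Logarithms are natural. As in [1, remark 6], $A^{-1}$ denotes the Moore–Penrose inverse and $|A|$ the product of the nonzero eigenvalues.

Let $J:\mathbb C^d\to\mathcal H$ be an isometry and $Q$ an orthogonal projector on $\mathcal H$. Set

$$A=J^\dagger QJ,\qquad\text{so that}\qquad 0\le A\le I .$$

Starting from $Jv$, test

$$I-Q,\quad JJ^\dagger,\quad I-Q,\quad JJ^\dagger,\quad\dots\tag{3}$$

and let $T\in\{0,1,\dots,\infty\}$ be the number of passes before the first failure. We allow $\|v\|<1$. This means that the preparation ends with a test of its own, whose passing branch is the unnormalized vector $Jv$. If the preparation fails, we set $T=\infty$.

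**Lemma 1.** *For every integer $k\ge0$, we have $\Pr[T=k]=v^\dagger A(I-A)^kv$.*

*Proof.* Since $JJ^\dagger(I-Q)J=J(I-A)$, the unnormalized vector after $2l$ passes is $J(I-A)^lv$. After one more pass it is $(I-Q)J(I-A)^lv$. Their squared norms are $v^\dagger(I-A)^{2l}v$ and $v^\dagger(I-A)^{2l+1}v$. So the preparation and the first $k$ tests all succeed with probability $p_k=v^\dagger(I-A)^kv$. Finally, $\Pr[T=k]=p_k-p_{k+1}$. □

Write $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$. Fix an integer cutoff $K\ge1$ and define two scores by

$$
(Y,Z)=\begin{cases}(T+1,\;H_T)&\text{if }T<K,\\ (0,\;0)&\text{otherwise.}\end{cases}
$$

They depend only on the preparation and the first $K$ tests.

**Proposition 1.** *Suppose that every nonzero eigenvalue of $A$ is at least $1/\kappa$, and put $\eta=2\kappa e^{-K/(2\kappa)}$.*

(i) *Starting from $Jv$ with $\|v\|\le1$, we have $|\mathbb EY-v^\dagger A^{-1}v|\le\eta$.*

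(ii) *Starting from $J|j\rangle$ with $|j\rangle$ a uniformly random basis vector of $\mathbb C^d$, we have $\big|d\,\mathbb EZ+\log|A|\big|\le\eta\operatorname{rank}A$.*

*Proof.* By lemma 1, $\mathbb EY=v^\dagger y(A)v$ in case (i) and $d\,\mathbb EZ=\operatorname{Tr}z(A)$ in case (ii), where

$$
y(\lambda)=\sum_{k=0}^{K-1}(k+1)\lambda(1-\lambda)^k,\qquad z(\lambda)=\sum_{k=0}^{K-1}H_k\,\lambda(1-\lambda)^k .
$$

Both functions vanish at $0$. Now let $1/\kappa\le\lambda\le1$. Since $\sum_{k\ge l}\lambda(1-\lambda)^k=(1-\lambda)^l$, exchanging the order of summation shows that the untruncated sums equal, respectively,

$$
\sum_{l\ge0}(1-\lambda)^l=\frac1\lambda,\qquad\sum_{l\ge1}\frac{(1-\lambda)^l}{l}=-\log\lambda .
$$

As $0\le H_k\le k+1$, each omitted tail is at most

$$
\sum_{k\ge K}(k+1)\lambda(1-\lambda)^k=(1-\lambda)^K\Big(K+\frac1\lambda\Big)\le\kappa\Big(1+\frac K\kappa\Big)e^{-K/\kappa}\le\eta .
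$$

The last step uses $1+s\le2e^{s/2}$. Both claims follow by diagonalizing $A$. □

## 3. Extracting the mean scores in a quantum computer

The main theorem uses one external algorithm, which is also used in [1].

**Amplitude estimation** [16, theorem 12]. *Suppose that a unitary circuit applied to $|0\cdots0\rangle$ leaves a designated qubit in state $1$ with probability $a$. For any integer $M\ge1$, one can obtain $\tilde a$ with $|\tilde a-a|\le\pi/M+\pi^2/M^2$ with probability at least $8/\pi^2$. This takes $O(M)$ uses of the circuit, its inverse, and controlled reflections about the initial state and the designated outcome, together with Fourier transforms of order $M$.*

We apply it to a bounded random variable in the usual way (see, for example, [17]).

**Proposition 2.** *Suppose that the preparation and each test in (3) have unitary circuits of cost $O(\tau)$ that record their outcomes in fresh qubits. Let $0<\delta\le1$. With probability at least $0.9$, we can estimate $\mathbb EY$ to precision $\delta$ in time $O(K^2\tau/\delta)$. The same holds for $\mathbb EZ$ in time $O(KH_K\tau/\delta)$.*

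*Proof.* Let $B=K$ for $Y$ and $B=H_K$ for $Z$, so that the score lies in $[0,B]$. Run the preparation and all $K$ tests without measuring the outcome qubits. Tests after the first failure do not affect $T$.

With $O(K)$ Toffoli gates, compute bits $b_0,\dots,b_K$, where $b_k=1$ if the preparation and the first $k$ tests succeeded. For each $k<K$, the event $T=k$ is $(b_k,b_{k+1})=(1,0)$. Controlled on it, rotate one output qubit so that its probability of being $1$ is the score for $T=k$ divided by $B$.

This circuit costs $O(K\tau)$, and its output probability is the mean score divided by $B$. Apply amplitude estimation with $M=O(B/\delta)$ a sufficiently large power of two, and take the median of three runs. □

## 4. Bayes' classifiers

Let class $i$ contain the samples $x^{i,t}\in\mathbb R^d$, where $0\le t<N_i$. The class sizes are known. Put $N=\sum_iN_i$ and

$$
P_i=\frac{N_i}N,\qquad m_i=\frac1{N_i}\sum_tx^{i,t},\qquad S_i=\frac1{N_i}\sum_tx^{i,t}(x^{i,t})^T-m_im_i^T .
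$$

Let $S=\sum_iP_iS_i$ be the pooled covariance matrix and $D$ its diagonal part. A new point $x$ is assigned to the class with the largest discriminant. The quadratic, linear and naïve Bayes' discriminants are

$$
\begin{aligned}
g_i^{\rm quad}(x)&=-\tfrac12\log|S_i|-\tfrac12(x-m_i)^TS_i^{-1}(x-m_i)+\log P_i,\\
g_i^{\rm linear}(x)&=x^TS^{-1}m_i-\tfrac12m_i^TS^{-1}m_i+\log P_i,\\
g_i^{\rm bayes}(x)&=-\tfrac12(x-m_i)^TD^{-1}(x-m_i)+\log P_i .
\end{aligned}
$$

We work under the assumptions used in [1, section 5.1]. One- and two-qubit gates and classical scalar operations have unit cost. Write $\tau_i=\log^2d+\log N_i$, taken to be at least $1$.

**(A1) Data access.** The samples and $x$ are unit vectors. The qRAM supplies a unitary $U_i=\sum_t|t\rangle\langle t|\otimes U_{i,t}$ with $U_{i,t}|0\rangle=|x^{i,t}\rangle$ for $t<N_i$. We also have circuits preparing $|x\rangle$ and $|u_i\rangle=N_i^{-1/2}\sum_{t<N_i}|t\rangle$. These operations, their inverses and their controlled versions cost $O(\tau_i)$.

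**(A2) Spectrum.** We are given $\kappa\ge2$ such that every nonzero eigenvalue of the relevant covariance matrix is at least $1/\kappa$.

The eigenvalues are automatically at most $1$, because $\operatorname{Tr}S_i=1-\|m_i\|^2$. In [1], $\kappa$ is called the condition number, and the proof of theorem 1 begins by assuming $I/\kappa\le S_i\le I$. Assumption (A2) is that normalization, with a kernel allowed. Remark 2 shows that a bound on the ratio of the eigenvalues alone would not suffice for any algorithm.

## 5. Quantum algorithms for Bayes' classifiers

### 5.1. The quadratic classifier

Fix a class $i$ and define

$$
Jv=|u_i\rangle\otimes v,\qquad Q=U_i\big((I-|u_i\rangle\langle u_i|)\otimes|0\rangle\langle0|\big)U_i^\dagger .\tag{4}
$$

**Lemma 2.** *Under (A1), $J^\dagger QJ=S_i$, and each test in (3) costs $O(\tau_i)$.*

*Proof.* Let $X=(I\otimes\langle0|)U_i^\dagger J=N_i^{-1/2}\sum_t|t\rangle\langle x^{i,t}|$. Then $X^\dagger|u_i\rangle=m_i$, so

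$$J^\dagger QJ=X^\dagger(I-|u_i\rangle\langle u_i|)X=X^\dagger X-m_im_i^T=S_i .$$

To test $JJ^\dagger=|u_i\rangle\langle u_i|\otimes I$, undo the preparation of $|u_i\rangle$, record whether the first register is zero, and redo the preparation. To test $I-Q$, apply $U_i^\dagger$ and undo the preparation of $|u_i\rangle$. Record a failure exactly when the first register is nonzero and the second is zero, and then reverse the two operations. □

The next lemma is a two-term linear combination of states, a device also used in [1].

**Lemma 3.** *Under (A1), the starting vector $Jv$ with $v=(x-m_i)/2$ can be prepared, in the sense of section 2, at cost $O(\tau_i)$.*

*Proof.* Prepare

$$\tfrac1{\sqrt2}\big(|0\rangle\otimes|u_i\rangle|x\rangle-|1\rangle\otimes U_i|u_i\rangle|0\rangle\big)$$

and test $|+\rangle\langle+|\otimes JJ^\dagger$. Since $J^\dagger U_i|u_i\rangle|0\rangle=m_i$, the passing branch is $|+\rangle\otimes J(x-m_i)/2$. □

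**Theorem 1.** *Assume (A1), and (A2) for $S_i$. For $0<\epsilon\le1$, a quantum computer can estimate $g_i^{\rm quad}(x)$ to additive precision $\epsilon$, with probability at least $0.8$, in time*

$$
O\!\left(\frac{\kappa(\kappa+d)}{\epsilon}\,\log^2\frac\kappa\epsilon\;(\log^2d+\log N_i)\right).\tag{5}
$$

*In particular, the bound (1) holds.*

*Proof.* Take $K=\lceil2\kappa\log(6\kappa^2/\epsilon)\rceil$, so that $\eta\le\epsilon/(3\kappa)$. Use the tests of lemma 2. For $Y$, start from the vector of lemma 3. For $Z$, start from $J|j\rangle$ with $j$ uniform. The latter preparation is made unitary by using half of the state $d^{-1/2}\sum_j|j\rangle|j\rangle$. We may pad the data with zeros so that $d$ is a power of two.

Since $\operatorname{Tr}S_i\le1$, we have $\operatorname{rank}S_i\le\kappa$. As $x-m_i=2v$, proposition 1 gives

$$
\Big|g_i^{\rm quad}(x)-\Big(\log P_i-2\,\mathbb EY+\frac d2\,\mathbb EZ\Big)\Big|\le\Big(2+\frac\kappa2\Big)\eta\le\frac\epsilon2 .
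$$

By proposition 2, estimate $\mathbb EY$ to precision $\epsilon/8$ and $\mathbb EZ$ to precision $\epsilon/(2d)$. With probability at least $0.8$, the total error is at most $\epsilon$. The time is $O(K(K+dH_K)\tau_i/\epsilon)$. This gives (5), because $K=O(\kappa\log(\kappa/\epsilon))$ and $H_K=O(\log(\kappa/\epsilon))$.

It remains to compare (5) with (1). The part $\kappa^2\epsilon^{-1}\log^2(\kappa/\epsilon)\,\tau_i$ is bounded by the second term of (1). Since $\log^2s=O(s)$ for $s\ge2$, the other part is $O(\kappa^2d\,\tau_i/\epsilon^2)$, which is within the first term of (1). □

Taking the median of $O(\log(1/\beta))$ runs reduces the failure probability to $\beta$. The circuit uses $O(K)$ qubits to record outcomes, in addition to the data registers and their workspace.

**Remark 1.** Amplitude estimation serves only to reduce the powers of $\kappa$, $d$ and $1/\epsilon$. One can instead measure every test and average the scores over independent runs. By Chebyshev's inequality, this takes time $O(K(K^2+d^2H_K^2)\tau_i/\epsilon^2)$, which is still logarithmic in $N_i$.

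### 5.2. The linear classifier

The pooled matrix involves all classes at once. As in [1, lemma 5], we need access to them in superposition. Write $\tau=\log^2d+\log N$, again at least $1$.

**(A1′)** The operations in (A1) can be controlled by a register holding $i$, at cost $O(\tau)$. The uniform superposition $|w\rangle=\sum_i\sqrt{P_i}\,|i\rangle|u_i\rangle$ over all samples has a preparation circuit of cost $O(\tau)$.

Replace (4) by

$$
Jv=|w\rangle\otimes v,\qquad Q=U\big((I-\Pi)\otimes|0\rangle\langle0|\big)U^\dagger,\tag{6}
$$

where $U=\sum_i|i\rangle\langle i|\otimes U_i$ and $\Pi=\sum_i|i\rangle\langle i|\otimes|u_i\rangle\langle u_i|$.

**Theorem 2.** *Assume (A1′), and (A2) for $S$. For $0<\epsilon\le1$, we can estimate $g_i^{\rm linear}(x)$ to precision $\epsilon$, with probability at least $0.8$, in time $O(\kappa^2\epsilon^{-1}\log^2(\kappa/\epsilon)\,\tau)$.*

*Proof.* Repeat lemma 2 with $X=N^{-1/2}\sum_{i,t}|i,t\rangle\langle x^{i,t}|$. Now $X^\dagger|i\rangle|u_i\rangle=\sqrt{P_i}\,m_i$, so $J^\dagger QJ=X^\dagger X-\sum_iP_im_im_i^T=S$. The tests cost $O(\tau)$. With $v=(x-m_i)/2$, we have

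$$g_i^{\rm linear}(x)=\tfrac12x^TS^{-1}x-2v^TS^{-1}v+\log P_i .$$

Lemma 3 leaves $v$ in the data register, and attaching $|w\rangle$ gives $Jv$. The vector $Jx$ is prepared directly. With the same $K$ as before, proposition 1(i) bounds the total truncation error by $5\eta/2\le\epsilon/2$. Estimate both means to precision $\epsilon/5$ by proposition 2. □

This implies the bound $O(\kappa^2\sqrt d\,\epsilon^{-2}\log^2(\kappa^2/\epsilon)\,\tau)$ of [1, theorem 2].

### 5.3. The naïve Bayes' classifier

**Theorem 3.** *Assume (A1′), and (A2) for $D$. For $0<\epsilon\le1$, we can estimate $g_i^{\rm bayes}(x)$ to precision $\epsilon$, with probability at least $0.8$, in time $O(\kappa^2\epsilon^{-1}\log^2(\kappa/\epsilon)\,\tau)$.*

*Proof.* The isometry $C|j\rangle=|j\rangle|j\rangle$ takes $O(\log d)$ CNOT gates. With $J,Q$ from (6), put $J'=(J\otimes I)C$ and $Q'=Q\otimes I$. Then $J'^\dagger Q'J'=C^\dagger(S\otimes I)C=D$. Testing $J'J'^\dagger$ means checking that the address register is in state $|w\rangle$ and that the two data registers agree. Apply propositions 1(i) and 2 to $v=(x-m_i)/2$, with the same $K$ and with $\delta=\epsilon/4$. □

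Theorem 3 of [1] states a bound with no dependence on the variances. We do not recover that statement, and the following example shows that it cannot hold for black-box data.

**Remark 2 (the eigenvalue lower bound is needed).** Let $n\ge3$, and let $b\in\{0,1\}^n$ have Hamming weight $|b|\le1$. Form a single class of $N=2n+2$ samples in $\mathbb R^2$. A bit $0$ contributes the pair $e_1,e_1$, a bit $1$ contributes $e_2,-e_2$, and there is one further pair $e_2,-e_2$. With $p=(1+|b|)/(n+1)$,

$$m_1=(1-p)e_1,\qquad S_1=D=\operatorname{diag}\big(p(1-p),\,p\big).$$

The ratio of the eigenvalues is at most $2$, and

$$-2g_1^{\rm quad}(e_1)=2\log p+\Big[\log(1-p)+\frac p{1-p}\Big],\qquad-2g_1^{\rm bayes}(e_2)=\frac2p-1 .$$

The bracket increases with $p$, so doubling $p$ changes each discriminant by at least $\log2$. (If the variances are squared, as a literal reading of equations (44) and (57) of [1] requires, the second expression becomes $2/p^2$, with the same conclusion.) An estimate to precision $1/3$ therefore decides whether $b=0$. Each call to $U_1$ can be simulated with two queries to $b$, and this decision requires $\Omega(\sqrt n)$ quantum queries [18]. So a bounded eigenvalue ratio alone does not permit a running time polylogarithmic in $N$.

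Table 1 collects the bounds.

**Table 1.** Running times under the assumptions of theorems 1–3. The factor $\tau$ and logarithms of $\kappa/\epsilon$ are omitted.

| Classifier | Stated in [1] | Proved here |
|---|---|---|
| Quadratic | $\kappa^2d^{2.5}/\epsilon^3$ | $\kappa(\kappa+d)/\epsilon$ |
| Linear | $\kappa^2d^{0.5}/\epsilon^2$ | $\kappa^2/\epsilon$ |
| Naïve Bayes' | $1/\epsilon^3$ (see remark 2) | $\kappa^2/\epsilon$ |

## 6. Conclusions

Under the qRAM and spectral assumptions of [1], the quadratic discriminant is, up to an exponentially small truncation error, a linear combination of two mean scores of a waiting time and the log-prior. This proves the main theorem of [1] without a linear-system solver, Hamiltonian simulation, estimation of covariance eigenvalues or singular value transformation. Changing the two projectors gives the other classifiers under the corresponding assumptions.

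The dependence on dimension should be read with care, both here and in [1]. For unit data, (A2) forces the rank to be at most $\kappa$. A full-rank covariance matrix therefore has $\kappa\ge d$, and a small $\kappa$ is possible only when the matrix has low rank. This makes the singular case important, and the waiting-time argument covers it at no extra cost.

## References

[1] Shao C 2020 Quantum speedup of Bayes' classifiers *J. Phys. A: Math. Theor.* **53** 045301

[2] Lloyd S, Mohseni M and Rebentrost P 2013 Quantum algorithms for supervised and unsupervised machine learning (arXiv:1307.0411)

[3] Cong I and Duan L 2016 Quantum discriminant analysis for dimensionality reduction and classification *New J. Phys.* **18** 073011

[4] Liang J-M, Shen S-Q, Li M and Li L 2019 Quantum anomaly detection with density estimation and multivariate Gaussian distribution (arXiv:1906.06479)

[5] Chakraborty S, Gilyén A and Jeffery S 2018 The power of block-encoded matrix powers: improved regression techniques via faster Hamiltonian simulation (arXiv:1804.01973)

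[6] Giovannetti V, Lloyd S and Maccone L 2025 A quantum algorithm for estimating the determinant (arXiv:2504.11049)

[7] Gilyén A, Su Y, Low G H and Wiebe N 2019 Quantum singular value transformation and beyond *Proc. 51st ACM Symp. on Theory of Computing* pp 193–204

[8] Gordon M H, Cerezo M, Cincio L and Coles P J 2022 Covariance matrix preparation for quantum principal component analysis (arXiv:2204.03495)

[9] Liu H-L, Yu C-H, Wan L-C, Qin S-J, Gao F and Wen Q-Y 2022 Quantum mean centering for block-encoding-based quantum algorithm (arXiv:2208.02143)

[10] Luongo A and Shao C 2026 Quantum algorithms for spectral sums *Proc. AAAI Conf. on Artificial Intelligence* **40** (doi:10.1609/aaai.v40i29.39597)

[11] Marriott C and Watrous J 2005 Quantum Arthur–Merlin games *Comput. Complex.* **14** 122–52

[12] DeGroot M H 1959 Unbiased sequential estimation for binomial populations *Ann. Math. Stat.* **30** 80–101

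[13] van Opheusden B, Acerbi L and Ma W J 2020 Unbiased and efficient log-likelihood estimation with inverse binomial sampling (arXiv:2001.03985)

[14] Boutsidis C, Drineas P, Kambadur P, Kontopoulou E-M and Zouzias A 2017 A randomized algorithm for approximating the log determinant of a symmetric positive definite matrix *Linear Algebra Appl.* **533** 95–117

[15] Benedetti M, Rosmanis A and Rosenkranz M 2025 Probabilistic quantum algorithm for Lyapunov equations and matrix inversion (arXiv:2508.04689)

[16] Brassard G, Høyer P, Mosca M and Tapp A 2002 Quantum amplitude amplification and estimation *Contemp. Math.* **305** 53–74

[17] Montanaro A 2015 Quantum speedup of Monte Carlo methods *Proc. R. Soc. A* **471** 20150301

[18] Bennett C H, Bernstein E, Brassard G and Vazirani U 1997 Strengths and weaknesses of quantum computing *SIAM J. Comput.* **26** 1510–23
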